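\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}

\title{Best Arm Identification in Generalized Linear Bandits:\\
Minimax Rates for Every Link Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compound screening calls for finding a nearly best arm, with fewer pulls than
there are arms, when mean rewards are an increasing function (the link) of an
unknown linear combination of $d$ features. We determine the worst-case error
attainable with $n$ pulls for every nondecreasing Lipschitz link, up to
logarithmic factors multiplying $n$ and $d$. The result covers Gaussian, binary
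and Poisson rewards, and it allows the model to be misspecified. Apart from the
error for $d$ unrelated arms, the answer is the most that the link can rise
within $\sqrt d$ interval lengths after an interval on which its rise is too
small to detect. A single polynomial-time algorithm, which is not told the link,
attains this error for all links at once. The matching lower bound holds for
each link separately, even when the link is known.

\medskip\noindent\emph{Key words:} best arm identification, generalized linear
bandits, unknown link function, misspecification
\end{abstract}

\section{Introduction}

In best-arm identification, a decision maker runs noisy experiments on a set of
alternatives, called arms, and then recommends one of them. In a generalized
linear bandit, each of the $K$ arms has a feature vector $x\in\R^d$ and a mean
reward $\mu(\theta^\top x)$, where $\theta$ is unknown. We call the increasing
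function $\mu$ the link and $\theta^\top x$ the index of the arm. Because all
arms share $\theta$, one may hope to find a good arm while leaving most arms
untested.

Kazerouni and Wein (2019) introduced this problem as a model of drug design, in
which arms are compounds and features are derived from molecular fingerprints.
Their simulations use fewer experiments than there are compounds. Their
worst-case guarantee, however, grows like $dK/c_\mu^2$, where $c_\mu$ is the
smallest slope of the link. This leaves open how many experiments a given link
really requires. The application raises two further questions. The curve relating
a compound's index to its assay response is seldom known, so one would like to
know the cost of not knowing it. And features obtained by dimension reduction
make the model inexact, so one would like to know how much model error each link
tolerates. We answer all three questions in the minimax sense.

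\medskip\noindent{\bf Literature Review.}
For unrelated arms, the number of pulls needed to reach error $\epsilon$ is of
order $K/\epsilon^2$ (Even-Dar et al.\ 2006, Mannor and Tsitsiklis 2004). For a
linear link, $K$ can be replaced by $d\log K$, and gap-dependent refinements are
available (Soare et al.\ 2014, Xu et al.\ 2018, Fiez et al.\ 2019). Model error in
a linear bandit is amplified by a factor of about $\sqrt d$, and this is
unavoidable (Du et al.\ 2020, Lattimore et al.\ 2020).

For a general known link, the analyses of Filippi et al.\ (2010) and Li et al.\
(2017) depend on $c_\mu$ and give nothing when $c_\mu=0$. Much more is known for
the logistic link, starting with Faury et al.\ (2020). Jun et al.\ (2021) confine
$c_\mu$ to an additive burn-in of order $d^2/c_\mu$ and show that some burn-in is
necessary. Mason et al.\ (2022) ask whether the factor $d^2$ in such terms is
inherent. Ochoa Rivera and Tewari (2024) study the high-confidence limit, and Liu
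et al.\ (2026) find the leading term of the minimax simple regret.

Links with vanishing slope and unknown links have been studied under additional
structure. Rajaraman et al.\ (2024) bound the burn-in when the arm set is the unit
ball. Lattimore (2021) and Bakhtiari et al.\ (2025) treat unknown links that are
concave in our sign convention. Kang et al.\ (2025), Ma and Cai (2026) and Dey et
al.\ (2026) treat unknown links with randomly drawn covariates. We know of no
earlier characterization, for a general link, of what is achievable on arbitrary
arm sets.

\medskip\noindent{\bf Our Contribution.}
For Gaussian rewards of constant variance and model error $\zeta$, we show that
the minimax error with $n$ pulls and many arms is
\begin{equation}\label{informal}
\zeta+\sqrt{d/n}\;+\;\sup\Bigl\{\mu(c)-\mu(b):\ a\le b\le c,\ \
\mu(b)-\mu(a)\le 2\zeta+\tfrac1{\sqrt n},\ \ c-b\le\sqrt d\,(b-a)\Bigr\},
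\end{equation}
for continuous links whose total rise exceeds the first two terms. Here $n$ and
$d$ are determined up to logarithmic factors, which include $\log K$ and the
logarithm of the Lipschitz constant. For binary and Poisson rewards the same
result holds with rises detected on the variance-stabilizing scale. The upper
bound (Theorem~\ref{upper}) is attained by one algorithm that knows neither $\mu$
nor $\zeta$. The lower bound (Theorem~\ref{lower}) holds for each link and for
strategies that know both. No smoothness, concavity or lower bound on the slope is
assumed. As special cases, the link $z^p$ needs about $d^p/\epsilon^2$ pulls, and
the logistic link needs about $d/\epsilon^2+d/c_\mu$ pulls.

Our elimination rule builds on Kane et al.\ (2017), who infer labels from the
consecutive differences of an exactly sorted random sample and analyze this by
leaving one point out. Cohen-Addad et al.\ (2025) apply that method to
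optimization, and Hopkins et al.\ (2020) apply it to classification with noisy
comparisons. For us, sorting accurately enough would cost a factor $d$ too many
pulls. The new step is to sort only roughly and then to test, at random reward
thresholds, whether the sorting errors matter for a given arm. The test uses
randomized multilevel estimation (Giles 2008, Rhee and Glynn 2015), refinement
near a threshold (Broadie et al.\ 2011, Giles and Haji-Ali 2019), and Levin's
(1987) device of trading the number of trials against their accuracy. The lower
bound uses nearly orthogonal arms, as in Dong et al.\ (2019) and Du et al.\
(2020).

Section~\ref{sec:form} states the model, Section~\ref{sec:alg} gives the
algorithm, and Section~\ref{sec:theory} proves the two bounds.
Section~\ref{sec:examples} evaluates them for specific links, and
Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}

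The arms form a known set $\X\subset\R^d$ of size $K\ge2$. The link $\mu$ is a
nondecreasing function on an interval $I$, and the unknown parameter satisfies
$\theta^\top x\in I$ for all $x\in\X$. Pulls of arm $x$ give independent,
identically distributed rewards with mean $m_x$.

The noise is described by a known increasing function $\phi$. We assume that the
average $\bar r_N$ of $N$ rewards from any arm $x$ satisfies
\begin{equation}\label{noise}
\P\bigl[\,|\phi(\bar r_N)-\phi(m_x)|\ge t\,\bigr]\le 2e^{-Nt^2}
\qquad\text{for all }t>0.
\end{equation}
Our three standard families are listed below. The last column gives the Hellinger
affinity $\int\sqrt{dP\,dP'}$ of two members with means $m$ and $m'$, where
$D=|\phi(m)-\phi(m')|$.
\begin{center}
\begin{tabular}{lll}
\hline
Rewards & $\phi(m)$ & Affinity\\ \hline
Gaussian with variance $\sigma^2$ & $m/(\sqrt2\sigma)$ & $e^{-D^2/4}$\\
Bernoulli & $\arcsin\sqrt m$ & $\cos D$\\
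Poisson & $\sqrt m$ & $e^{-D^2/2}$\\ \hline
\end{tabular}
\end{center}
With the first choice of $\phi$, condition \eqref{noise} holds for all
$\sigma$-sub-Gaussian rewards, and hence for bounded rewards. For the other two it
follows from the Chernoff bound, because the Kullback--Leibler divergence is at
least $-2\log(\text{affinity})\ge D^2$. In all three families the affinity is at
least $1-D^2/2$.

We allow model error of size $\zeta\ge0$. Writing $\nu=\phi\circ\mu$, we assume
\begin{equation}\label{misspec}
|\phi(m_x)-\nu(\theta^\top x)|\le\zeta\qquad\text{for all }x\in\X.
\end{equation}
The usual generalized linear bandit has $\zeta=0$. Let $x^*$ be an arm with the
largest index $z^*=\theta^\top x^*$, and let $W=z^*-\min_{x\in\X}\theta^\top x$.
The \emph{error} of arm $x$ is $\Delta(x)=\mu(z^*)-\mu(\theta^\top x)$. A strategy
with budget $n$ makes at most $n$ adaptively chosen pulls and returns an arm
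$\hat x$.

\begin{definition}
A strategy is $(\epsilon,\delta)$-optimal if
$\P[\Delta(\hat x)>\epsilon]\le\delta$. Fix a standard family, a link $\mu$ and a
level $\zeta$. The minimax error $\epsilon^*(n,d,K)$ is the infimum of those
$\epsilon$ with the following property: for every $\X\subset\R^d$ with at most $K$
arms, some strategy with budget $n$, which may depend on $\X$, $\mu$ and $\zeta$,
is $(\epsilon,1/2)$-optimal for all admissible $\theta$ and $(m_x)$.
\end{definition}

Our results are stated in terms of two nondecreasing moduli of the link, in which
$a,b,c$ range over $I$:
\begin{align}
\Gamma(v)&=\sup\{\mu(b)-\mu(a):\ a\le b,\ \ \nu(b)-\nu(a)\le v\},\label{Gamma}\\
\Psi(w,r)&=\sup\{\mu(c)-\mu(b):\ a\le b\le c,\ \ \nu(b)-\nu(a)\le w,\ \
c-b\le r(b-a)\}.\label{Psi}
\end{align}
The modulus $\Gamma$ converts the scale of $\phi$ back to rewards. It is at most
$\sqrt2\sigma v$ for Gaussian rewards and at most $v$ for Bernoulli rewards. The
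modulus $\Psi$ measures how much reward can lie within $r$ interval lengths after
an interval on which the link is nearly flat. Finally, we write
$\|v\|_A=\sqrt{v^\top Av}$ and $y_+=\max(y,0)$.

\section{The Proposed Algorithm}\label{sec:alg}

The algorithm keeps a set of surviving arms and repeats the following round:
\begin{enumerate}
\item Draw about $d$ survivors at random and sort them by a rough reading of their
rewards.
\item Try to write each survivor as a drawn arm plus a short combination of
consecutive differences from the better part of the sorted list.
\item Discard the survivor if random probes indicate that the sorting errors do
not affect this combination.
\end{enumerate}
We will show that each round discards half of the survivors on average, and that
the best arm is unlikely to be discarded unless a nearly best arm has been drawn.

\subsection{Readings, Predictions and Probes}

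The inputs are $\X$, $\phi$, the budget $n$, and numbers $\delta,\gamma\in(0,1)$.
The number $\gamma$ is a numerical resolution that enters the sample size only
through logarithms. Let $T$ be the smallest positive integer with
$T\ge520\,d\log(1+4Td/\gamma^2)$, so that $T=O(d\log(2d/\gamma))$. Set
\begin{gather*}
J=\lceil\log_2(4\sqrt T)\rceil,\quad R=\lceil\log_2(8K)\rceil,\quad
M=\lceil\log_2(8RT)\rceil,\quad S=\lceil\log_2(2/\delta)\rceil,\quad
\xi=\frac{2^{-18}}{J^2M},\\
N=\Bigl\lfloor\frac n{24SRJ^2MT}\Bigr\rfloor,\qquad
\eta=\sqrt{\frac{\log(16SRT(J+1)/\delta)}{N}},\qquad \eta_j=2^{-j}\eta,\qquad
\lambda=\frac{\gamma^2}d.
\end{gather*}

Only differences of feature vectors are used. We choose a basis of their span,
consisting of such differences, in which every difference has coefficients in
$[-2,2]$. A basis of maximal determinant has this property by Cramer's rule, and a
suitable basis can be found in polynomial time (Awerbuch and Kleinberg 2008). We
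work in these coordinates, padded with zeros to dimension $d$. The case $W=0$ is
trivial, so assume $W>0$ and define the normalized index gap
$g(x)=(z^*-\theta^\top x)/W\in[0,1]$. There is then an unknown vector $u$, with
entries in $[-1,1]$, such that all arms $x,x'$ satisfy
\begin{equation}\label{coords}
g(x)-g(x')=u^\top(x-x'),\qquad \|u\|_2\le\sqrt d,\qquad \|x-x'\|_2\le2\sqrt d.
\end{equation}

\begin{description}
\item[Readings:]
A round has $T$ independent uniform draws from the survivors. Draw $i$ has raw
readings numbered $j=0,\dots,J$. Raw reading $j$ is $-\phi$ of the average of
$4^jN$ fresh pulls, so that small readings indicate good arms. Let $Y_{i,0}$ be raw
reading $0$. For $j\ge1$, let $Y_{i,j}$ be the point of
$[Y_{i,j-1}-3\eta_j,\,Y_{i,j-1}+3\eta_j]$ closest to raw reading $j$. Hence
\begin{equation}\label{clip}
|Y_{i,j}-Y_{i,j-1}|\le3\eta_j\qquad\text{and}\qquad|Y_{i,J}-Y_{i,0}|\le3\eta.
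\end{equation}
The \emph{first reading} $Y_{i,0}$ is always taken. The others are taken only when
a probe needs them, although the analysis regards all of them as generated in
advance. We number the draws $x_1,\dots,x_T$ so that
$Y_{1,0}\le\dots\le Y_{T,0}$, breaking ties by independent uniform keys.

\item[Predictions:]
Let $v_i=x_{i+1}-x_i$ and $V_t=\lambda I_d+\sum_{i<t}v_iv_i^\top$. For an arm $x$
and a position $t\le T$, call the pair $(x,t)$ \emph{short} if
$\|x-x_t\|_{V_t^{-1}}\le1/8$. For any sequence $f=(f_i)$ of numbers, define
\begin{equation}\label{pred}
\Pi_{x,t}(f)=\sum_{i<t}\alpha_i(f_{i+1}-f_i),\qquad\text{where }
\alpha_i=(x-x_t)^\top V_t^{-1}v_i.
\end{equation}
This is the ridge regression prediction at $x-x_t$ from the data
$(v_i,f_{i+1}-f_i)_{i<t}$.

\item[Probes:]
The sorting error of draw $i$ at a threshold $y\in\R$ is
$e_i(y)=\1[Y_{i,J}>y]-\1[Y_{i,0}>y]$. A \emph{probe of level $h\ge1$} estimates
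these errors. It generates a Poisson process $\Y\subset\R$ of thresholds with rate
$\xi h/\eta$, and independent coins $\chi_{ij}\in\{0,1\}$, $1\le j\le J$, with
\[
\P[\chi_{ij}=1]=q_j=\frac{2^{-j}}{\min(h,2^j)}.
\]
For each $y\in\Y$ it computes
\begin{equation}\label{ehat}
\hat e_i(y)=\sum_{j=1}^J\frac{\chi_{ij}}{q_j}
\bigl(\1[Y_{i,j}>y]-\1[Y_{i,j-1}>y]\bigr).
\end{equation}
To do so, it requests $Y_{i,l}$ for $l=1,2,\dots$ as long as (i) $\chi_{ij}=1$ for
some $j\ge l$, and (ii) some threshold is within $6\eta_l$ of $Y_{i,l-1}$. Once
either condition fails, all terms of \eqref{ehat} with $j\ge l$ vanish on $\Y$; for
(ii) this follows from \eqref{clip}. Only the finitely many thresholds within
$3\eta$ of a first reading need to be generated. The probe \emph{raises an alarm}
for $(x,t)$ if $|\Pi_{x,t}(\hat e(y))|\ge h/16$ for some $y\in\Y$.
\end{description}

\subsection{The Algorithm}

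The probes of a round share the same readings and are otherwise independent.
Probes of a high level use many thresholds and look for large effects, whereas
probes of a low level use few thresholds and look for small effects.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 1.}
Run $S$ independent passes. A pass starts with $A=\X$ and repeats the round below
$R$ times. It stops early if $A$ is empty or if it is about to exceed
$24RJ^2MTN$ pulls.
\begin{enumerate}
\item Draw $T$ arms from $A$, take their first readings, and sort them.
\item Run $M$ probes at each of the $J$ levels $h=1,2,4,\dots,2^{J-1}$.
\item Remove from $A$ every $x$ for which some pair $(x,t)$ is short and raises no
alarm.
\end{enumerate}
Return the drawn arm with the smallest first reading over all rounds of all passes.
\end{minipage}}
\end{center}

The algorithm makes at most $n$ pulls. Its expected running time is polynomial in
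$n$, $K$ and $d$, and it uses no information about $\mu$, $I$ or $\zeta$.

\section{Theoretical Analysis}\label{sec:theory}

Subsection~\ref{sec:upper} bounds the error of Algorithm 1, and
Subsection~\ref{sec:lower} shows that the bound is essentially optimal for each
link.

\subsection{An Upper Bound on the Error}\label{sec:upper}

Define
\[
L=\log\frac{4d\log(8K)}{\gamma\delta}\qquad\text{and}\qquad
\omega=\mu(z^*)-\mu(z^*-\gamma W).
\]

\begin{theorem}\label{upper}
There is a universal constant $C\ge1$ with the following property. For every arm
set, every nondecreasing link and every instance satisfying \eqref{noise} and
\eqref{misspec}, if $n\ge CL^5d\log K$, then with probability at least $1-\delta$
Algorithm 1 returns an arm with
\begin{equation}\label{mainbound}
\Delta(\hat x)\le\Gamma\Bigl(2\zeta+CL^3\sqrt{\tfrac{d\log K}n}\Bigr)
+\Psi\Bigl(2\zeta+CL^7\sqrt{\tfrac{\log K}n},\ C\sqrt{dL}\Bigr)+\omega.
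\end{equation}
\end{theorem}

If $\mu$ is $k_\mu$-Lipschitz, then $\omega\le k_\mu W\gamma$. Any crude upper
bound on $k_\mu W$ therefore makes $\omega$ negligible at a logarithmic cost. A
decision maker who knows the link, or only upper bounds on these quantities,
obtains an $(\epsilon,\delta)$-optimal strategy by choosing $n$ and $\gamma$ so
that the right side of \eqref{mainbound} is at most $\epsilon$.

The proof uses four lemmas about a single round. The first shows that probes have
both low variance and low cost.

\begin{lemma}\label{probe}
Condition on the draws and all their readings, and consider a probe of level $h$.
For each $y$, the variables $\hat e_i(y)$ are independent with means $e_i(y)$. For
each draw $i$,
\begin{equation}\label{second}
\E\sum_{y\in\Y}\hat e_i(y)^2\le6J\xi h^2,
\end{equation}
and the probe requests at most $2JN$ pulls for that draw in expectation.
\end{lemma}

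\begin{proof}
The mean of \eqref{ehat} telescopes to $e_i(y)$, and different draws have
independent coins. By \eqref{clip}, $e_i$ is supported on an interval of length at
most $3\eta$. The $j$th term of \eqref{ehat} has variance at most $1/q_j$ and is
supported on an interval of length at most $3\eta_j$. Hence
\[
\E\sum_{y\in\Y}\hat e_i(y)^2=\frac{\xi h}\eta\int\E\,\hat e_i(y)^2\,dy
\le\frac{\xi h}\eta\Bigl(3\eta+\sum_{j=1}^J\frac{3\eta_j}{q_j}\Bigr)
\le3\xi h(1+Jh)\le6J\xi h^2.
\]
Reading $l\ge1$ is requested only if the independent events (i) and (ii) both hold.
Event (i) has probability at most $\sum_{j\ge l}q_j\le2q_l$. Event (ii) has
probability at most $\min(1,12\xi h2^{-l})\le\min(1,h2^{-l})$. The product of these
bounds is $2\cdot4^{-l}$. Reading $l$ costs $4^lN$ pulls, and summing over $l$ gives
the last claim.
\end{proof}

The next lemma uses nothing about the link or the accuracy of the readings.

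\begin{lemma}\label{halving}
If a round starts with survivors $A$, then it ends with at most $|A|/2$ survivors
in expectation.
\end{lemma}

\begin{proof}
Let $x$ be uniform on $A$ and independent of the round. We must show that $x$
survives with probability at most $1/2$. Give $x$ its own fictitious readings, key
and coins, and insert it into the sorted list. In this proof, $x_i$, $v_i$, $V_t$
and $\hat e_i$ refer to this enlarged list of $T+1$ draws.

Call a position $t\le T$ \emph{long} if $\|v_t\|_{V_t^{-1}}>1/8$. Call it
\emph{alarmed} if it is not long and some probe raises an alarm for
$(x_{t+1},t)$. If $x$ has rank $t+1$, then the first $t$ draws are the same in the
original and enlarged lists. So $x$ is removed unless it has rank $1$ or the
position before it is long or alarmed. The $T+1$ draws are independent and
identically distributed, and they are independent of the thresholds. The rank of
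$x$ is therefore uniform given the enlarged list and the thresholds. It remains to
count the two kinds of positions.

For long positions we use the usual determinant argument (Abbasi-Yadkori et al.\
2011). We have $\det V_{t+1}=(1+\|v_t\|_{V_t^{-1}}^2)\det V_t$ and
$\det V_1=\lambda^d$. By \eqref{coords} and the arithmetic--geometric mean
inequality, $\det V_{T+1}\le(\lambda+4T)^d$. Because $\log(1+1/64)\ge1/65$, there
are at most $65d\log(1+4T/\lambda)\le T/8$ long positions.

For alarmed positions, fix a probe of level $h$ and a threshold $y$. Put
$s_i=\hat e_{i+1}(y)-\hat e_i(y)$ and
\[
F_t(p)=\lambda\|p\|_2^2+\sum_{i<t}(s_i-p^\top v_i)^2,\qquad p\in\R^d.
\]
The minimizer of $F_t$ is $p_t=V_t^{-1}\sum_{i<t}s_iv_i$, so that
$\hat s_t:=p_t^\top v_t$ equals $\Pi_{x_{t+1},t}(\hat e(y))$. Since
$F_t(p)=\min F_t+\|p-p_t\|_{V_t}^2$, we have the recursive residual identity (Brown
et al.\ 1975)
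\[
\min F_{t+1}-\min F_t=\min_p\bigl\{\|p-p_t\|_{V_t}^2+(s_t-p^\top v_t)^2\bigr\}
=\frac{(s_t-\hat s_t)^2}{1+\|v_t\|_{V_t^{-1}}^2}.
\]
These increments sum to $\min F_{T+1}\le F_{T+1}(0)=\sum_ts_t^2$. Using
$\hat s_t^2\le2s_t^2+2(s_t-\hat s_t)^2$, we obtain
\[
\sum_{t\text{ not long}}\hat s_t^2\le\Bigl(2+2\cdot\frac{65}{64}\Bigr)\sum_{t\le T}s_t^2
\le20\sum_{i\le T+1}\hat e_i(y)^2.
\]
An alarm at $y$ requires $\hat s_t^2\ge h^2/256$. We now sum over the thresholds and
over the $JM$ probes. By \eqref{second}, the expected number of alarmed positions is
at most
\[
JM\cdot256\cdot20\cdot6J\xi\,(T+1)\le(T+1)/8.
\]
Thus $x$ survives with probability at most $1/(T+1)+1/8+1/8\le1/2$.
\end{proof}

We now bring in the link. For the rest of this subsection, let
\begin{equation}\label{wr}
r=16\sqrt T,\qquad w=2\zeta+\frac{4J\eta}{\xi r},\qquad\beta=wr\ge\frac{4J\eta}\xi.
\end{equation}
Since $2^J\ge4\sqrt T$, we have $w\ge2\zeta+2\eta_J$. Call an arm \emph{good} if
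$\Delta(x)\le\max\{\Psi(w,r),\omega\}$, and \emph{bad} otherwise. By the definition
of $\omega$, a bad arm has $g(x)>\gamma$.

Call a round \emph{accurate} if, for all $i$ and $j$, raw reading $j$ of draw $i$ is
within $\eta_j$ of $-\phi(m_{x_i})$. In an accurate round, consecutive raw readings
differ by at most $3\eta_j$, so every $Y_{i,j}$ equals its raw reading. By
\eqref{noise}, a round is inaccurate with probability at most
\begin{equation}\label{inacc}
2T(J+1)e^{-N\eta^2}=\frac{\delta}{8SR}.
\end{equation}

The third lemma says that on bad arms the link has an approximate inverse that is
Lipschitz on a logarithmic scale. Write $g_i=g(x_i)$.

\begin{lemma}\label{inverse}
Suppose that a round is accurate and all its drawn arms are bad. Then there is a
positive nondecreasing function $G$ on $\R$ such that $\log G$ is
$(1/\beta)$-Lipschitz and
\[
e^{-2/r}g_i\le G(Y_{i,J})\le g_i\qquad\text{for all }i\le T.
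\]
\end{lemma}

\begin{proof}
Let $\psi(s)=-\nu(z^*-Ws)$, which is nondecreasing on $[0,1]$. Fix a draw $k$ and
any $s\ge g_k$ with $s'=(1+1/r)s\le1$. The points $a=z^*-Ws'$, $b=z^*-Ws$ and
$c=z^*$ satisfy
\[
c-b=r(b-a)\qquad\text{and}\qquad\mu(c)-\mu(b)\ge\Delta(x_k)>\Psi(w,r).
\]
By \eqref{Psi}, it follows that $\psi(s')-\psi(s)=\nu(b)-\nu(a)>w$.

If $g_i\ge g_k$, then at least $r\log(g_i/g_k)-1$ consecutive steps of this kind fit
between $g_k$ and $g_i$. By \eqref{misspec} and accuracy,
\[
w\bigl(r\log(g_i/g_k)-1\bigr)\le\psi(g_i)-\psi(g_k)
\le Y_{i,J}-Y_{k,J}+2\zeta+2\eta_J\le(Y_{i,J}-Y_{k,J})_++w.
\]
Therefore
\begin{equation}\label{onesided}
\log g_i\le\log g_k+(Y_{i,J}-Y_{k,J})_+/\beta+2/r,
\end{equation}
and this is trivially true when $g_i<g_k$. Define
\[
\log G(y)=\min_{k\le T}\bigl\{\log g_k+(y-Y_{k,J})_+/\beta\bigr\}.
\]
This function is nondecreasing and $(1/\beta)$-Lipschitz. The lower bound on
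$G(Y_{i,J})$ is \eqref{onesided}, and the upper bound follows by taking $k=i$.
\end{proof}

The algorithm never estimates $G$. The point of the next proof is that, whatever $G$
is, a short pair for the best arm forces the sorting errors to have a large effect
on a set of thresholds that a probe is likely to hit.

\begin{lemma}\label{sound}
Condition on the draws and readings of an accurate round in which all drawn arms
are bad. Then $x^*$ is removed in this round with probability at most $T2^{-M}$.
\end{lemma}

\begin{proof}
Fix $t$ such that $(x^*,t)$ is short. It suffices to find a level $h$ at which each
probe raises an alarm for $(x^*,t)$ with probability at least $1/2$.

\emph{Step 1: the prediction of the gaps is large.}
Write $\Pi=\Pi_{x^*,t}$ and $v=x^*-x_t$. The coefficients in \eqref{pred} satisfy
$\sum_i\alpha_i^2\le\|v\|_{V_t^{-1}}^2\le1/64$. Collecting terms, we can write
\begin{equation}\label{weights}
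\Pi(f)=\sum_{i\le t}\pi_if_i\qquad\text{with }\ \|\pi\|_2\le1/4\ \text{ and }\
\|\pi\|_1\le\sqrt T/4.
\end{equation}
By the definition of $V_t$, we have $v=\sum_{i<t}\alpha_iv_i+\lambda V_t^{-1}v$.
Take the inner product with $u$ and use \eqref{coords} and $g(x^*)=0$. This gives
$-g_t=\Pi((g_i))+\lambda u^\top V_t^{-1}v$. The last term has absolute value at most
$\sqrt\lambda\,\|u\|_2\|v\|_{V_t^{-1}}\le\gamma/8\le g_t/8$. Hence
\begin{equation}\label{large}
|\Pi((g_i))|\ge7g_t/8.
\end{equation}

\emph{Step 2: the sorting errors account for most of it.}
Let $G$ be as in Lemma~\ref{inverse}, and put $\bar y=Y_{t,0}+3\eta$. By the sorting
and \eqref{clip}, both $Y_{i,0}$ and $Y_{i,J}$ are at most $\bar y$ for all $i\le t$.
Also $\bar y\le Y_{t,J}+6\eta$, so
\begin{equation}\label{Gtop}
G(\bar y)\le e^{6\eta/\beta}g_t\le2g_t.
\end{equation}
Decompose
\[
g_i=G(Y_{i,0})+\bigl[G(Y_{i,J})-G(Y_{i,0})\bigr]+\bigl[g_i-G(Y_{i,J})\bigr].
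\]
The first sequence is positive and nondecreasing in $i$, and $|\alpha_i|\le1/8$. So it
contributes at most $G(\bar y)/8\le g_t/4$ to $|\Pi((g_i))|$. For $i\le t$, the third
sequence lies between $0$ and $(e^{2/r}-1)G(\bar y)\le8g_t/r$. By \eqref{weights} it
contributes at most $2\sqrt Tg_t/r=g_t/8$. The second sequence equals
$\int e_i(y)G'(y)\,dy$. Put $E(y)=\Pi(e(y))$, which vanishes for $y>\bar y$. Then
\eqref{large} gives
\[
\int_{-\infty}^{\bar y}|E(y)|\,G'(y)\,dy\ge g_t/2.
\]

\emph{Step 3: their effect is large at many thresholds.}
By \eqref{Gtop}, the region where $|E|<1/8$ contributes at most $g_t/4$ to this
integral. Moreover, $G'\le G/\beta\le2g_t/\beta$ almost everywhere on
$(-\infty,\bar y]$. It follows that
\[
\int_{\{|E|\ge1/8\}}|E(y)|\,dy\ge\beta/8,
\]
an inequality in which $G$ no longer appears. By \eqref{weights},
$|E|\le\sqrt T/4<2^{J-3}$. Each value of $|E|$ that is at least $1/8$ thus lies in
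$[h/8,h/4)$ for one of the $J$ levels $h$. For some level $h$, the set
$\{y:|E(y)|\ge h/8\}$ therefore has Lebesgue measure at least
\[
\frac4h\cdot\frac\beta{8J}\ge\frac{2\eta}{\xi h}.
\]

\emph{Step 4: a probe detects this.}
A probe of level $h$ has a threshold in this set with probability at least
$1-e^{-2}$. By Lemma~\ref{probe} and \eqref{weights},
\[
\E\sum_{y\in\Y}\bigl(\Pi(\hat e(y))-E(y)\bigr)^2
\le\sum_{i\le t}\pi_i^2\;\E\sum_{y\in\Y}\hat e_i(y)^2\le\frac{6J\xi h^2}{16}.
\]
By Markov's inequality, $|\Pi(\hat e(y))-E(y)|\le h/16$ for all $y\in\Y$, except
with probability $96J\xi\le1/4$. So the probe raises an alarm with probability at
least $1-e^{-2}-1/4>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
We have $T=O(dL)$, $R=O(\log K)$, and $J,M,S,N\eta^2=O(L)$. For a large enough $C$,
the assumption on $n$ gives $N\ge1$, and hence $N\ge n/(48SRJ^2MT)$. Substitution
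yields
\begin{equation}\label{orders}
\eta=O\Bigl(L^3\sqrt{\tfrac{d\log K}n}\Bigr),\qquad
w-2\zeta=O\Bigl(L^7\sqrt{\tfrac{\log K}n}\Bigr),\qquad r=O(\sqrt{dL}).
\end{equation}

Consider one pass, run without its limit on pulls. Each of the following events
has probability at most $1/8$.
\begin{enumerate}
\item Some round is inaccurate. This follows from \eqref{inacc}.
\item The arm $x^*$ is removed in an accurate round whose drawn arms are all bad.
By Lemma~\ref{sound}, the probability is at most $RT2^{-M}$.
\item Some arm survives all $R$ rounds. By Lemma~\ref{halving}, the probability is
at most $K2^{-R}$.
\item The pass makes more than $24RJ^2MTN$ pulls. By Lemma~\ref{probe}, its expected
number of pulls is at most $RTN(1+2J^2M)\le3RJ^2MTN$, and Markov's inequality
applies.
\end{enumerate}
If none of these events occurs, then the limit is not exceeded and $x^*$ is removed
in a round that draws a good arm. So each pass draws a good arm with probability at
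least $1/2$, and some pass does so with probability at least $1-2^{-S}\ge1-\delta/2$.
By \eqref{inacc}, all rounds of all passes are accurate with probability at least
$1-\delta/8$.

Suppose that both of these events hold, and let $x$ be a good drawn arm. The returned
arm has a first reading no larger than that of $x$. Hence
$\nu(\theta^\top x)-\nu(\theta^\top\hat x)\le2\zeta+2\eta$, and
\[
\Delta(\hat x)\le\Gamma(2\zeta+2\eta)+\max\{\Psi(w,r),\omega\}.
\]
Together with \eqref{orders}, this proves \eqref{mainbound}.
\end{proof}

\subsection{A Matching Lower Bound for Every Link}\label{sec:lower}

\begin{theorem}\label{lower}
Fix any of the three standard families, any nondecreasing link and any $\zeta\ge0$.
If $d\ge1+36\log(8n+8)$ and $K\ge\max(d,8n+8)$, then
\[
\epsilon^*(n,d,K)\ge\max\left\{\Gamma\Bigl(2\zeta+\frac1{16}\sqrt{\frac dn}\Bigr),\ \
\Psi\Bigl(2\zeta+\frac1{4\sqrt n},\ \frac16\sqrt{\frac{d-1}{\log(8n+8)}}\Bigr)\right\}.
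\]
\end{theorem}

Both terms follow from one testing lemma. We call $\phi(m_x)$ the \emph{scaled mean}
of arm $x$.

\begin{lemma}\label{testing}
Consider $K_0\ge16$ arms, a value $\bar\phi$ in the range of $\phi$, and instances
$P_1,\dots,P_{K_0}$ from a standard family. Suppose that in $P_j$ every arm other
than $j$ has scaled mean within $1/(8\sqrt n)$ of $\bar\phi$. Suppose also that either
$K_0>8n$, or in each $P_j$ arm $j$ has scaled mean within $\sqrt{K_0/n}/16$ of
$\bar\phi$. Then every strategy with budget $n$ has $P_j[\hat x=j]<1/2$ for some $j$.
\end{lemma}

\begin{proof}
Suppose that $k$ adaptively chosen rewards are observed, and that at each step the
two possible laws have scaled means differing by at most $D$. Conditioning on one
step at a time shows that the two joint laws have affinity $\rho\ge1-kD^2/2$. Their
total variation distance is therefore at most $\sqrt{1-\rho^2}\le D\sqrt k$.

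Let $P_0$ give all arms the scaled mean $\bar\phi$. Put $k=8n/K_0$, and let $H_j$ be
the event that arm $j$ is returned or is pulled more than $k$ times. At most
$1+K_0/8$ of these events occur together, so $P_0[H_j]\le3/16$ for some $j$. Let $Q_j$
be $P_j$ with the scaled mean of arm $j$ reset to $\bar\phi$. By the first paragraph,
$Q_j[H_j]\le3/16+1/8$.

The event $H_j$ depends on the rewards of arm $j$ only through the first
$\lfloor k\rfloor$ of them. If $K_0>8n$, then $\lfloor k\rfloor=0$ and
$P_j[H_j]=Q_j[H_j]$. Otherwise, these probabilities differ by at most
$\sqrt k\sqrt{K_0/n}/16<3/16$. In both cases $P_j[H_j]<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
For the first term, take $a<b$ in $I$ with
$\nu(b)-\nu(a)\le2\zeta+\sqrt{d/n}/16$. Let the arms be the $K_0=d\ge16$ coordinate
vectors. In $P_j$, let $\theta$ have $b$ in coordinate $j$ and $a$ elsewhere. Put
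$s=\min\{\zeta,(\nu(b)-\nu(a))/2\}$. Give arm $j$ the scaled mean $\nu(b)-s$, and give
the other arms $\bar\phi=\nu(a)+s$. Then \eqref{misspec} holds and
Lemma~\ref{testing} applies. On some instance, the error is $\mu(b)-\mu(a)$ with
probability greater than $1/2$.

For the second term, put $K_0=8n+8$ and $r=\frac16\sqrt{(d-1)/\log K_0}\ge1$. Take
$a\le b\le c$ in $I$ with
\[
\nu(b)-\nu(a)\le2\zeta+\frac1{4\sqrt n}\qquad\text{and}\qquad c-b\le r(b-a).
\]
Draw $f_1,\dots,f_{K_0}$ independently and uniformly from
$\{\pm(d-1)^{-1/2}\}^{d-1}$. By Hoeffding's inequality, for $i\ne j$,
\[
\P\Bigl[|f_i^\top f_j|>\frac1{3r}\Bigr]\le2e^{-(d-1)/(18r^2)}=\frac2{K_0^2}.
\]
Hence there are unit vectors $f_i$ with $|f_i^\top f_j|\le1/(3r)\le1/(2r+1)$ for all
$i\ne j$.

Let the arms be $(1,f_i)\in\R^d$, and put $z=(a+b)/2$. In $P_j$, let
$\theta=(z,(c-z)f_j)$. Arm $j$ has index $c$, and we give it the mean $\mu(c)$. Because
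$c-z\le(2r+1)(b-a)/2$, every other arm has an index in $[a,b]$. Its value of $\nu$ is
thus within $\zeta+1/(8\sqrt n)$ of $\bar\phi=(\nu(a)+\nu(b))/2$. We obtain its scaled
mean by moving this value toward $\bar\phi$ by $\zeta$, stopping at $\bar\phi$ if it is
reached. Again \eqref{misspec} holds and Lemma~\ref{testing} applies. On some instance,
the error is at least $\mu(c)-\mu(b)$ with probability greater than $1/2$. Taking
suprema over $a,b,c$ completes the proof.
\end{proof}

The following corollary states precisely the sense in which the two theorems match.

\begin{corollary}\label{match}
In the setting of Theorem~\ref{upper}, with rewards from a standard family, let
\[
n'=\Bigl\lfloor\frac n{16C^2L^{14}\log K}\Bigr\rfloor,\qquad
d'=\bigl\lceil1+36C^2dL\log(8n'+8)\bigr\rceil,\qquad K'=\max(d',8n'+8),
\]
and suppose that $n'\ge1$. Then, for every link and every $\zeta$, Algorithm 1 has
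$\Delta(\hat x)\le2\epsilon^*(n',d',K')+\omega$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Theorem~\ref{lower} applies to $(n',d',K')$. Each of the three arguments of $\Gamma$ and
$\Psi$ in its bound is at least the corresponding argument in \eqref{mainbound}.
\end{proof}

Thus, apart from a factor of two and the term $\omega$, knowing the link is worth at
most logarithmic factors in the budget and the dimension.

Theorem~\ref{lower} concerns libraries larger than the budget. Smaller libraries are
also covered when rewards are Gaussian, the link is continuous and $\zeta=0$. If
$16\le K\le n$, use $K$ of the arms in the second construction, and lower $c$ until
$\nu(c)-\nu(b)\le\sqrt{K/n}/32$. The second alternative in Lemma~\ref{testing} then
holds. So the lower bound $\Psi$ is replaced by the minimum of $\Psi$ and
$\sqrt2\sigma\sqrt{K/n}/32$. Pulling all arms equally attains the latter up to a
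logarithmic factor.

\section{Results for Specific Link Functions}\label{sec:examples}

The table gives the budget needed for a small error $\epsilon$ when $\zeta=0$. It omits
logarithmic factors, including $\log K$. The upper bounds hold for every arm set. The
lower bounds hold for libraries larger than the budget, when $d$ exceeds a
polylogarithm of the budget.

\begin{center}
\begin{tabular}{llll}
\hline
Rewards & Link & Budget & Status\\ \hline
Gaussian & any concave Lipschitz link & $\sigma^2d/\epsilon^2$ & sufficient\\
Gaussian & slopes in $[c_\mu,k_\mu]$ & $\sigma^2(k_\mu/c_\mu)^2d/\epsilon^2$ &
tight for the class\\
Gaussian & $z^p$ on $[0,1]$, fixed $p\ge1$ & $\sigma^2d^p/\epsilon^2$ & tight\\
Bernoulli & logistic on $[-B,B]$ & $d/\epsilon^2+de^B$ & tight\\
Poisson & $e^z$ on $[-B,0]$ & $d/\epsilon^2+de^B$ & tight\\ \hline
\end{tabular}
\end{center}

\subsection{Gaussian Rewards}

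Write $\tilde w=\sqrt2\sigma w$, so that the first constraint in \eqref{Psi} reads
$\mu(b)-\mu(a)\le\tilde w$. A concave link has $\Psi(w,r)\le r\tilde w$, however flat it
becomes. A link with slopes in $[c_\mu,k_\mu]$ has
$\Psi(w,r)\le(k_\mu/c_\mu)r\tilde w$. Equality holds for small $w$ if the slope is
$c_\mu$ to the left of some point and $k_\mu$ to its right.

For $\mu(z)=z^p$, put $s=(b-a)/b\in[0,1]$. Then $b^ps\le b^p-a^p\le\tilde w$. By convexity
in $s$,
\[
c^p-b^p\le b^p\bigl((1+rs)^p-1\bigr)\le\bigl((1+r)^p-1\bigr)\tilde w.
\]
Equality holds at $a=0$ whenever $(1+r)^p\tilde w\le1$. This gives the third row. It also
shows that this link amplifies small model errors by a factor of about $d^{p/2}$, which
extends the factor $\sqrt d$ known for linear bandits.

\subsection{Binary and Count Rewards}

Let $B\ge2$. For the logistic link, $\nu'=\sqrt{\mu'}/2$. For the exponential link,
$\nu'(z)=e^{z/2}/2$. In both cases $\log\nu'$ is $\frac12$-Lipschitz, $\mu'\le2\nu'$, and
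$\Gamma(v)$ is of order $v$ for small $v$. The smallest value of $\nu'$ is $s=\nu'(-B)$,
which is of order $e^{-B/2}$.

If $(r+1)w\le s$, then every triple in \eqref{Psi} has $c-a\le1$, and so
$\Psi(w,r)\le2\sqrt e\,rw$. With Theorem~\ref{upper}, this gives the upper bounds in the last
two rows. Conversely, for $r\ge2B$, take $a=-B$, $b=-B+2B/r$, and let $c$ be the right endpoint
of $I$. Then $\nu(b)-\nu(a)\le4Bs/r$ and $\mu(c)-\mu(b)>1/2$. By Theorem~\ref{lower}, the error
stays above $1/2$ until $n$ is of order $de^B/(B^2\log n)$.

Since $e^B$ is of order $1/c_\mu$, the worst-case logistic burn-in is $d/c_\mu$ up to logarithmic
factors, even without knowledge of the link. The corresponding term in Jun et al.\ (2021) is
$d^2/c_\mu$, although their leading term adapts to the gaps and ours does not.

\section{Conclusion}\label{sec:concl}

For every link, two simple configurations account for the worst-case difficulty of best-arm
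identification in a generalized linear bandit. One consists of $d$ unrelated arms. The other
hides a single good arm among nearly orthogonal arms whose indices fall on a nearly flat stretch
of the link. One algorithm is nearly optimal against both without being told the link. For
compound screening, this means that flat stretches of the response curve are costly when a
substantial rise follows them, and harmless when they only reflect saturation.

The results have three limitations. First, the bounds match up to logarithmic factors inside the
moduli, which can matter when $d$ is small or $\Psi$ changes abruptly. In particular, we have not
determined the exact dependence on $\log K$ for each link. Second, optimality is in the worst case
over arm sets, and a given library may be easier. Third, the constants and logarithmic powers in
Algorithm 1 are large, and we make no claim about its numerical performance.

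\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Abbasi-Yadkori Y, P\'al D, Szepesv\'ari C (2011) Improved algorithms for linear stochastic bandits. \emph{NeurIPS}.
\item Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74(1).
\item Bakhtiari A, Lattimore T, Szepesv\'ari C (2025) Thompson sampling for bandit convex optimisation. \emph{COLT}.
\item Broadie M, Du Y, Moallemi CC (2011) Efficient risk estimation via nested sequential simulation. \emph{Management Sci.} 57(6).
\item Brown RL, Durbin J, Evans JM (1975) Techniques for testing the constancy of regression relationships over time. \emph{J. Roy. Statist. Soc. B} 37(2).
\item Cohen-Addad V, et al.\ (2025) Combinatorial optimization using comparison oracles. arXiv:2511.15142.
\item Dey D, Bhore S, Ghosh A (2026) Optimal regret for single index bandits. arXiv:2605.09454.
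\item Dong S, Ma T, Van Roy B (2019) On the performance of Thompson sampling on logistic bandits. \emph{COLT}.
\item Du SS, Kakade SM, Wang R, Yang LF (2020) Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}.
\item Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{J. Machine Learn. Res.} 7.
\item Faury L, Abeille M, Calauz\`enes C, Fercoq O (2020) Improved optimistic algorithms for logistic bandits. \emph{ICML}.
\item Fiez T, Jain L, Jamieson K, Ratliff L (2019) Sequential experimental design for transductive linear bandits. \emph{NeurIPS}.
\item Filippi S, Capp\'e O, Garivier A, Szepesv\'ari C (2010) Parametric bandits: The generalized linear case. \emph{NeurIPS}.
\item Giles MB (2008) Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56(3).
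\item Giles MB, Haji-Ali AL (2019) Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.} 7(2).
\item Hopkins M, Kane D, Lovett S, Mahajan G (2020) Noise-tolerant, reliable active classification with comparison queries. \emph{COLT}.
\item Jun KS, Jain L, Mason B, Nassif H (2021) Improved confidence bounds for the linear logistic model and applications to bandits. \emph{ICML}.
\item Kane DM, Lovett S, Moran S, Zhang J (2017) Active classification with comparison queries. \emph{FOCS}.
\item Kang Y, et al.\ (2025) Single index bandits: Generalized linear contextual bandits with unknown reward functions. Preprint.
\item Kazerouni A, Wein LM (2019) Best arm identification in generalized linear bandits. arXiv:1905.08224.
\item Lattimore T (2021) Minimax regret for bandit convex optimisation of ridge functions. arXiv:2106.00444.
\item Lattimore T, Szepesv\'ari C, Weisz G (2020) Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}.
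\item Levin LA (1987) One-way functions and pseudorandom generators. \emph{Combinatorica} 7(4).
\item Li L, Lu Y, Zhou D (2017) Provably optimal algorithms for generalized linear contextual bandits. \emph{ICML}.
\item Liu S, Bakhtiari A, Ayoub A, Hao B, Szepesv\'ari C (2026) Learning what to recommend: Minimax optimal simple regret in logistic bandits. arXiv:2601.21167.
\item Ma W, Cai TT (2026) Nonparametric bandits with single-index rewards: Optimality and adaptivity. arXiv:2512.24669.
\item Mannor S, Tsitsiklis JN (2004) The sample complexity of exploration in the multi-armed bandit problem. \emph{J. Machine Learn. Res.} 5.
\item Mason B, Jun KS, Jain L (2022) An experimental design approach for regret minimization in logistic bandits. \emph{AAAI}.
\item Ochoa Rivera E, Tewari A (2024) Near optimal pure exploration in logistic bandits. arXiv:2410.20640.
\item Rajaraman N, Han Y, Jiao J, Ramchandran K (2024) Statistical complexity and optimal algorithms for nonlinear ridge bandits. \emph{Ann. Statist.} 52(6).
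\item Rhee CH, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63(5).
\item Soare M, Lazaric A, Munos R (2014) Best-arm identification in linear bandits. \emph{NeurIPS}.
\item Xu L, Honda J, Sugiyama M (2018) A fully adaptive algorithm for pure exploration in linear bandits. \emph{AISTATS}.
\end{list}

\end{document}
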